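\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\NN}{\mathsf{N}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Lower Bounds for Residual-Driven Approximation\\ of Prox-Regular Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a sweeping process can be computed from the
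Br\'ezis--Ekeland--Nayroles-type residual of Garrido and Vilches. The moving
set is $1$-Lipschitz on $[0,T]$, lies in an infinite-dimensional Hilbert space,
and is accessible only through evaluations of the residual and of its optimal
tests at step trajectories. Methods may be adaptive and randomized, and only
evaluations are counted.

For $\rho$-uniformly prox-regular sets, no method can guarantee an arbitrarily
small error if the trajectories it evaluates stay within distance $\lambda\rho$
of the moving set, where $\lambda<1$ is fixed. For every fixed $\lambda>1$, the
least number of evaluations that guarantees a small error $\eps$ is of order
$\rho(e^{T/\rho}-1)/\eps$.

We also consider convex sets of diameter at most $D$, for which the quadratic
correction in the residual is optional. With no restriction on the position of
the trajectories, the least number of evaluations is of order $T/\eps$ with the
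correction and of order $T^2D^2/\eps^4$ without it.
\end{abstract}

\section{Introduction}

Given a closed set $C(t)$ moving in a Hilbert space $\HH$, the sweeping process
describes a point that is displaced only when the set pushes it, and then in a
normal direction:
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in -N^P(C(t);x(t))\qquad\text{for a.e. }t\in[0,T],\\
x(0)&=x_0\in C(0).
\end{aligned}\right.
\end{equation}
For convex sets, Moreau \cite{Mor} constructed the solution by the catching-up
algorithm. When $C$ is Lipschitz, the classical error estimate for this
algorithm guarantees accuracy $\eps$ after $O(\eps^{-2})$ successive
projections. Approximate projections onto prox-regular sets are treated in
\cite{GV24}.

The principles of Br\'ezis--Ekeland \cite{BE} and Nayroles \cite{Nay}, and the
discrete version in \cite{Ste}, take the whole trajectory as the unknown.
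Garrido and Vilches \cite{GV} recently found such a principle for
$\rho$-uniformly prox-regular moving sets. To a mapping $x$ of bounded
variation, with $dx=v\,d\nu$, they attach the residual
\begin{equation}\label{res}
\mathcal E_\nu(x)=\inf_{y}\int_0^T\Big[\langle v,y-x\rangle
+\frac{\|v\|}{2\rho}\|y-x\|^2\Big]d\nu ,
\end{equation}
where the test $y$ is continuous and $y(t)\in C(t)$ for $\nu$-a.e.\ $t$. Under
their hypotheses, an admissible trajectory (one that starts at $x_0$, is
right-continuous and stays in the moving set) is a solution exactly when its
residual is zero \cite[Theorem~5.1]{GV}. With further assumptions on the
velocities, uniform limits of trajectories whose residuals tend to zero are
solutions \cite[Theorem~6.1]{GV}. These results are qualitative. Their authors
propose, as a continuation, convergence rates and adaptive schemes guided by the
residual.

In this paper we determine the limits of schemes that use the residual alone. A
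method submits a step trajectory, learns its residual and the values of the
optimal tests at its jumps, and then selects the next trajectory in any way it
likes. We count these evaluations. Throughout this introduction, $C$ is
$1$-Lipschitz for the Hausdorff distance, $\HH$ is infinite-dimensional, and
$\eps$ is small.

Our first result (Theorem~\ref{thmA}) is an obstruction caused by
nonconvexity. Fix $\lambda<1$. If the submitted trajectories stay within
distance $\lambda\rho$ of the moving set, as admissible ones do, then no number
of evaluations guarantees an error below
$\frac12\min\{T,(1-\lambda)^2\rho/16\}$. In dimension $d$, such an accuracy
requires a total number of jumps exponential in $d$.

The distance $\rho$ is the exact threshold. For every fixed $\lambda>1$, and
also in the absence of any restriction, the optimal number of evaluations is of
order
\[
\frac{\rho\,(e^{T/\rho}-1)}{\eps}
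\]
(Theorem~\ref{thmB}). In particular, the Gronwall factor is unavoidable. The
method that attains this bound needs quadratically fewer sequential accesses to
$C$ than the catching-up estimate, although it uses more projections in total.

Our third result (Theorem~\ref{thmC}) concerns the quadratic term in
\eqref{res}. For convex sets it can be dropped, by taking $\rho=\infty$, and the
principle remains true. However, for sets of diameter at most $D$, dropping it
raises the optimal number of evaluations from order $T/\eps$ to order
$T^2D^2/\eps^4$.

Our techniques are related to those of oracle complexity in optimization. Hiding
a chain of random orthonormal directions behind small offsets is an idea of
Nemirovski \cite{Nem}, developed in \cite{BS,DG,BJLLS}; Lemma~\ref{hide} is a
version of his argument. The simplex is the standard hard set for linear
minimization oracles \cite{Jag,Lan}, and \cite{WGKT} contains a recent lower
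bound for such oracles in online learning. The drift created by two oscillations
out of phase is a classical effect \cite{KJ}. Our fast method combines
Nesterov's smoothing and acceleration \cite{Nes} with the usual restart device.
It follows the scheme of Chen, Lan and Ouyang \cite{CLO} for variational
inequalities, except that the time derivative is treated implicitly. For
time-parallel solvers of other evolution equations, see \cite{NS,GWZ}. The
lower bounds just cited concern optimization error or regret, and do not give
bounds for \eqref{SP} under a constraint on the speed of the set. We know of no
earlier published lower bound on the number of evaluations of \eqref{res}, with
or without the quadratic term.

Section~\ref{s2} describes the model of computation and gathers the tools.
Section~\ref{s3} contains the obstruction, Section~\ref{s4} the matching bounds
for prox-regular sets, and Section~\ref{s5} the convex case.

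\section{Notation and Preliminary Results}\label{s2}

We write $\B_r(a)$ and $\B_r[a]$ for open and closed balls of the real Hilbert
space $\HH$, $\B$ for the closed unit ball, and $d(\cdot\,;S)$ for the distance
to $S$. The nearest point of $S$ to $y$, when it exists and is unique, is
$\proj_S(y)$. The notation $A\asymp B$ means that $A/B$ lies between two
positive absolute constants.

\subsection{Prox-regular Sets and Lipschitz Solutions}

Let $\rho\in\,]0,\infty]$ and let $N^P$ denote the proximal normal cone. A
nonempty closed set $S$ is \emph{$\rho$-uniformly prox-regular} when
\begin{equation}\label{pr}
\langle\zeta,y'-y\rangle\le\frac{\|\zeta\|}{2\rho}\|y'-y\|^2
\qquad\text{for all }y,y'\in S,\ \zeta\in N^P(S;y).
\end{equation}
Closed convex sets have this property for every $\rho$. So does the complement
of an open ball, with $\rho$ equal to its radius.

An \emph{instance} is a pair $(C,x_0)$ such that $x_0\in C(0)$, the sets $C(t)$
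are nonempty, closed, bounded and connected, and
\[
\Haus(C(t),C(s))\le|t-s|\qquad\text{for all }s,t\in[0,T].
\]
For another Lipschitz constant $L$, a change of time replaces $T$ by $LT$ in all
our bounds. We denote by $\PP_\rho$ the class of instances with
$\rho$-uniformly prox-regular values, and by $\KK_D$ the class of those with
convex values of diameter at most $D$. All of them satisfy the hypotheses
$(\mathsf H_1)$--$(\mathsf H_3)$ of \cite{GV}, by
\cite[Proposition~3.1]{GV}.

We use the following known facts. See \cite{CT} for (a),
\cite[Lemma~2.3]{GV} for (b), and \cite{Mor,ET} for (c).

\begin{proposition}\label{known}
Let $S$ be $\rho$-uniformly prox-regular.
\begin{enumerate}
\item[(a)] The map $\proj_S$ is well defined and $2$-Lipschitz on
$\{y:d(y;S)<\rho/2\}$.
\item[(b)] If $r<\rho$ and $S\cap\B_r(a)\neq\emptyset$, then $S\cap\B_r[a]$ is
$\rho$-uniformly prox-regular.
\item[(c)] For each $(C,x_0)\in\PP_\rho$, problem \eqref{SP} has a unique
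absolutely continuous solution $x_C$, and $\|\dot x_C\|\le1$ a.e.
\end{enumerate}
\end{proposition}

By \eqref{pr} and Gronwall's lemma, two such solutions $x,x'$ for the same
moving set satisfy
\begin{equation}\label{gron}
\|x(t)-x'(t)\|\le e^{(t-s)/\rho}\|x(s)-x'(s)\|\qquad(s\le t).
\end{equation}

\begin{lemma}\label{incr}
Let $(C,x_0)\in\PP_\rho$, $0<h\le t\le T$ and $y\in\HH$. Then
\[
\langle x_C(t)-x_C(t-h),\,y-x_C(t)\rangle\ge
-h\,d(y;C(t))-h^2-\frac{2h}{\rho}\big(\|y-x_C(t)\|+h\big)^2 .
\]
\end{lemma}

\begin{proof}
If $p\in C(s)$ and $\|y-p\|\le\|y-x_C(s)\|$, then
$\|p-x_C(s)\|\le2\|y-x_C(s)\|$. Apply \eqref{pr} to such points and let
$\|y-p\|$ tend to $d(y;C(s))$. For a.e.\ $s$ we get
\[
\langle\dot x_C(s),y-x_C(s)\rangle\ge-d(y;C(s))-\tfrac2\rho\|y-x_C(s)\|^2 .
\]
Since $C$ and $x_C$ are $1$-Lipschitz, for a.e.\ $s\in[t-h,t]$ this gives
\[
\langle\dot x_C(s),y-x_C(t)\rangle\ge-d(y;C(t))-2(t-s)
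-\tfrac2\rho(\|y-x_C(t)\|+h)^2 .
\]
It remains to integrate in $s$.
\end{proof}

\subsection{Evaluations of the Residual}

Let $x$ be a right-continuous step function, not necessarily admissible, with
jumps $v_i\neq0$ at finitely many times $t_i\in\,]0,T]$. For
$\nu=\sum_i\delta_{t_i}$, the residual \eqref{res} is
\begin{equation}\label{disc}
\mathcal E_\nu(x)=\sum_i\ \inf_{y\in C(t_i)}
\Big[\langle v_i,y-x(t_i)\rangle+\frac{\|v_i\|}{2\rho}\|y-x(t_i)\|^2\Big].
\end{equation}

\begin{definition}
An \emph{evaluation} at $x$ returns, for each jump, the corresponding infimum in
\eqref{disc} and the set of points where it is attained.

A \emph{method of type $(k,m)$} knows $x_0$ and the parameters of the problem,
but not $C$. It makes at most $k$ evaluations, each at a step function with at
most $m$ jumps, and outputs a function $\hat x\colon[0,T]\to\HH$. Its choices
may depend measurably on earlier answers and on a random seed.

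The method is \emph{$\eps$-accurate} on a class $\mathscr C$ if, for each
instance in $\mathscr C$, one has $\sup_t\|\hat x(t)-x_C(t)\|\le\eps$ with
probability at least $2/3$. For $\rho<\infty$, it is \emph{$\lambda$-confined}
if, on each of these instances, every evaluated trajectory satisfies
$d(x(t_i);C(t_i))<\lambda\rho$ at its jump times.

We denote by $\NN_\rho(\mathscr C,\eps)$ the least $k$ such that, for some $m$,
a method of type $(k,m)$ using \eqref{disc} with parameter $\rho$ is
$\eps$-accurate on $\mathscr C$.
\end{definition}

The methods we construct are deterministic and use only one minimizer per jump.
Our lower bounds use only the error at time $T$.

We call \emph{probe} of the $i$th jump the vector
\[
z_i:=x(t_i)-\rho\frac{v_i}{\|v_i\|}\quad\text{if }\rho<\infty,
\qquad z_i:=-v_i\quad\text{if }\rho=\infty .
\]
If $\rho<\infty$, the bracket in \eqref{disc} equals
$\frac{\|v_i\|}{2\rho}(\|y-z_i\|^2-\rho^2)$, as observed in \cite{GV}. The
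answer thus amounts to the distance from $z_i$ to $C(t_i)$ and the set of
nearest points. If $\rho=\infty$ and $C(t_i)$ is convex, it amounts to the value
and the subdifferential at $z_i$ of the support function of $C(t_i)$.

\begin{remark}\label{realize}
Let $0<t_1<\dots<t_N\le T$, points $a_i$ and unit vectors $w_i$ be given. For
small $\kappa>0$, let $x$ start at $x_0$, jump to $a_i-\kappa w_i$ at time
$t_i-\kappa$, and jump to $a_i$ at time $t_i$. This trajectory has at most $2N$
jumps, and one evaluation gives the minimizers of
$\langle w_i,\cdot\rangle+\frac1{2\rho}\|\cdot-a_i\|^2$ on $C(t_i)$ for all $i$.
If $d(a_i;C(t_i))+2\kappa<\lambda\rho$ for all $i$, it respects
$\lambda$-confinement. When $\rho<\infty$, the choice $a_i=z_i+\rho w_i$ gives
the projections of any prescribed points $z_i$ onto the sets $C(t_i)$.
\end{remark}

\subsection{Hidden Directions}

If $e$ is uniformly distributed on the unit sphere of a $d$-dimensional
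subspace, then \cite[Lemma~2.2]{Ball}
\begin{equation}\label{cap}
\mathbb P\big(|\langle z,e\rangle|>\gamma\|z\|\big)\le2\exp(-d\gamma^2/2)
\qquad\text{for all }z\in\HH,\ \gamma\in\,]0,1[ .
\end{equation}

\begin{lemma}\label{hide}
Let $E\subset\HH$ be an infinite-dimensional subspace, $n\ge1$,
$\gamma\in\,]0,1[$ and $x_0\in\HH$. Suppose that each orthonormal family
$U=(e_1,\dots,e_n)$ in $E$ determines two instances $(C_U,x_0)$ and
$(C'_U,x_0)$ of a class $\mathscr C$ such that:
\begin{enumerate}
\item[(a)] $\|x_{C_U}(T)-x_{C'_U}(T)\|>2\eps$.
\item[(b)] For $1\le i<n$ there is a moving set $C^i_U$, depending only on
$e_1,\dots,e_i$, such that $C_U$, $C'_U$ and $C_U^i$ give the same answer at
every jump whose probe $z$ satisfies
\begin{equation}\label{small}
|\langle z,e_j\rangle|\le\gamma\|z\|\qquad\text{for }j=i,\dots,n.
\end{equation}
\end{enumerate}
Then $\NN_\rho(\mathscr C,\eps)\ge n$.
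\end{lemma}

\begin{proof}
Consider a method of type $(k,m)$ with $k<n$. Choose $d>n$ such that
\begin{equation}\label{dim}
2kmn\exp(-(d-n)\gamma^2/2)<1/3 .
\end{equation}
Draw $U$ uniformly in a $d$-dimensional subspace of $E$, independently of the
seed, and simulate the method by answering its $i$th evaluation with $C_U^i$.
The $i$th trajectory then depends only on the seed and on $e_1,\dots,e_{i-1}$.
Given these, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a
subspace of dimension $d-i+1$. By \eqref{cap} and \eqref{dim}, with probability
greater than $2/3$ all probes of the $i$th evaluation satisfy \eqref{small}, for
every $i\le k$.

On this event, (b) and induction on $i$ show that the runs on $C_U$ and on
$C'_U$ both coincide with the simulation. By (a), one of them fails. The two
success probabilities, averaged over $U$, therefore have sum less than $4/3$,
and the method is not $\eps$-accurate.
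\end{proof}

\section{An Obstruction Near the Moving Set}\label{s3}

When $\rho<\infty$, the residual inspects the moving set from points at distance
$\rho$ from the trajectory. In this section we show that a concave part of the
boundary can push the solution while remaining invisible from those points. The
sets we need will be used again in Section~\ref{s4}.

\begin{lemma}\label{dent}
Let $\rho<\infty$, $0<R\le\rho/2$ and $\|e\|=1$. For
$\ell\ge\sqrt{\rho^2-R^2}$, the set
\[
Z(R,\ell,e):=\B_R[0]\setminus\B_\rho(-\ell e)
\]
is nonempty, connected and $\rho$-uniformly prox-regular. It is a $1$-Lipschitz
function of $\ell$ for the Hausdorff distance.
\end{lemma}

\begin{proof}
Write $y=y'+se$ with $y'\perp e$. Since $\ell>R$, the point $y$ belongs to the
set if and only if $\|y'\|\le R$ and
\[
\max\Big\{-\sqrt{R^2-\|y'\|^2},\ \sqrt{\rho^2-\|y'\|^2}-\ell\Big\}
\le s\le\sqrt{R^2-\|y'\|^2}.
\]
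This interval is nonempty, because
$\sqrt{\rho^2-\|y'\|^2}\le\sqrt{\rho^2-R^2}+\sqrt{R^2-\|y'\|^2}$. Its endpoints
are $1$-Lipschitz in $\ell$, and the upper endpoints form a hemisphere. This
gives the Lipschitz property and connectedness. As $\rho-\ell<R$, the complement
of $\B_\rho(-\ell e)$ meets $\B_R(0)$, and Proposition~\ref{known}(b) applies.
\end{proof}

\begin{theorem}\label{thmA}
Let $\rho<\infty$, $\lambda\in\,]0,1[$ and
$0<\eps<\frac12\min\{T,(1-\lambda)^2\rho/16\}$. If a $\lambda$-confined method
of type $(k,m)$ is $\eps$-accurate on $\PP_\rho$, then
\[
km\ge\frac16\exp\Big(\frac{(1-\lambda)^2d}{128}\Big)
\qquad\text{for every positive integer }d\le\dim\HH .
\]
In particular, no such method exists when $\HH$ is infinite-dimensional.
\end{theorem}

\begin{proof}
Set $R:=(1-\lambda)\rho/2$, $\delta:=\min\{T,R^2/(4\rho)\}>2\eps$,
$\gamma:=R/(4\rho)$ and $x_0:=0$. For a unit vector $e$, define
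\[
C_e(t):=Z(R,\ell(t),e),\qquad \ell(t):=\rho-\min\{t,\delta\}.
\]
Since $\ell(t)^2\ge\rho^2-R^2/2$, Lemma~\ref{dent} gives $(C_e,0)\in\PP_\rho$.
The solution is $\min\{t,\delta\}e$, because this point is a nearest point of
$C_e(t)$ to $-\ell(t)e$. For the constant set $R\B$, the solution is $0$.

Let $z$ satisfy $\|z\|\ge R$ and $|\langle z,e\rangle|\le\gamma\|z\|$. Its
projection $p=Rz/\|z\|$ onto $R\B$ satisfies
\[
\|p+\ell(t)e\|^2\ge R^2+\rho^2-\tfrac12R^2-2\gamma R\rho=\rho^2 .
\]
Hence $p\in C_e(t)\subset R\B$, and $C_e$ and $R\B$ give the same answer to the
probe $z$.

Run the method on $R\B$. By confinement, $\|x(t_i)\|\le R+\lambda\rho=\rho-R$
at each jump, so every probe has norm at least $R$. Draw $e$ uniformly from the
unit sphere of a $d$-dimensional subspace, independently of the seed. By
\eqref{cap}, with probability at least $\frac23-2km\exp(-d\gamma^2/2)$ this run
succeeds and all its probes satisfy $|\langle z,e\rangle|\le\gamma\|z\|$. In
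that case the run on $C_e$ is identical, and it fails because $\delta>2\eps$.
The probability of failure is at most $1/3$, so
$2km\exp(-d\gamma^2/2)\ge1/3$. Finally, $\gamma=(1-\lambda)/8$.
\end{proof}

\begin{remark}
For deterministic methods in infinite dimension, the obstruction persists if
each evaluation also reports the constraint violation
$t\mapsto d(x(t);C(t))$. Indeed, $d(a;C_e(t))$ has the same value for all unit
vectors $e\perp a$. Simulate the method with these values and with the answers
of $R\B$, and then choose $e$ orthogonal to all submitted trajectories. By the
argument above, the runs on $C_e$ and $C_{-e}$ coincide with the simulation,
while their solutions end at $\pm\delta e$.
\end{remark}

\section{The Optimal Number of Evaluations for Prox-Regular Sets}\label{s4}

In this section $\rho<\infty$, and we put
\[
\Theta:=\rho\,(e^{T/\rho}-1).
\]
We first prove a lower bound for all methods, and then attain it with a method
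that is $\lambda$-confined for a prescribed $\lambda>1$.

\subsection{The Lower Bound}

A rotating half-space will pass the solution along a chain of hidden directions
inside a small ball. A spherical obstacle then magnifies the uncertainty about
the last direction.

\begin{proposition}\label{lowB}
Assume that $\HH$ is infinite-dimensional.
\begin{enumerate}
\item[(i)] If $0<\eps\le\min\{T,D\}/512$, then
$\NN_\rho(\KK_D,\eps)\ge T/(32\eps)$.
\item[(ii)] If $0<\eps\le\min\{T,\rho\}/512$, then
$\NN_\rho(\PP_\rho,\eps)\ge\Theta/(1024\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix orthonormal vectors $e_0,f$, an integer $n\ge1$ and $r>0$. Set
$x_0:=re_0$ and $a:=r/(8n)$. Let $U=(e_1,\dots,e_n)$ be an orthonormal family in
$E:=\{e_0,f\}^\perp$.

\smallskip\noindent
\emph{{\bf Claim 1:} There is a $1$-Lipschitz convex moving set
$C_U(t)\subset r\B$, $t\in[0,6nr]$, equal to $r\B$ at both ends, whose solution
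ends at $r_ne_n$. The number $r_n\in[r/2,r]$ does not depend on $U$.}

\noindent\emph{Proof of Claim 1:} For $\|u\|=1$ and $\alpha\ge0$, let
$W(u,\alpha):=\{y\in r\B:\langle y,u\rangle\le\alpha\}$. Projecting onto a
half-space that contains $0$ does not increase the norm. Therefore
\begin{equation}\label{W}
\Haus(W(u,\alpha),W(u',\alpha'))\le r\|u-u'\|+|\alpha-\alpha'| .
\end{equation}
We use $n$ phases of length $6r$. At the start of phase $j$, the set is $r\B$
and the solution is at $r_{j-1}e_{j-1}$, where $r_0=r$. Put
$\ell_{j-1}:=(r_{j-1}^2-a^2)^{1/2}$ and $\vartheta_0:=\arctan(a/\ell_{j-1})$.
For $\vartheta\in[\vartheta_0,\pi]$ define
\begin{align*}
p(\vartheta)&:=\cos\vartheta\,e_{j-1}+\sin\vartheta\,e_j,&
u(\vartheta)&:=\sin\vartheta\,e_{j-1}-\cos\vartheta\,e_j,\\
\ell(\vartheta)&:=\ell_{j-1}-a(\vartheta-\vartheta_0),&
\xi(\vartheta)&:=\ell(\vartheta)p(\vartheta)+a\,u(\vartheta).
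\end{align*}
Then
\[
\xi(\vartheta_0)=r_{j-1}e_{j-1},\qquad \langle\xi,u\rangle=a,\qquad
\|\xi\|^2=\ell^2+a^2,\qquad \xi'=-\ell u .
\]
Each phase lowers $\ell$ by at most $\pi a$. By induction, $\ell$ always
exceeds $\ell_0-n\pi a\ge(\sqrt{63}-\pi)r/8>r/2$, and $\|\xi\|\le r$. The
$e_{j-1}$-coordinate of $\xi$ is positive at $\pi/2$ and negative at $\pi$. Let
$\vartheta_1$ be its first zero in $]\pi/2,\pi[$. Then
$\xi(\vartheta_1)=r_je_j$ with $r_j\in[r/2,r]$.

During phase $j$ the set is $W(u(\vartheta),\alpha)$. First $\alpha$ decreases
from $r$ to $a$ at unit speed, with $\vartheta=\vartheta_0$. Next $\vartheta$
increases to $\vartheta_1$ at speed $1/r$. Then $\alpha$ returns to $r$ at unit
speed, and the set rests for the remaining time. The three motions take at most
$(2+\pi)r<6r$ units of time and are $1$-Lipschitz by \eqref{W}. The solution
follows $\xi$ during the rotation and is at rest otherwise. This proves the
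claim.

\smallskip
Let $C'_U$ be the moving set obtained by replacing $e_n$ with $-e_n$.

\smallskip\noindent
\emph{{\bf Claim 2:} Condition (b) of Lemma~\ref{hide} holds with
$\gamma=1/(16n)$.}

\noindent\emph{Proof of Claim 2:} Let $C_U^i$ agree with $C_U$ in phases
$1,\dots,i$ and equal $r\B$ in the later phases. In the first $i$ phases the
three moving sets coincide. In a phase $j>i$, the normal $u$ is a unit vector in
the span of $e_{j-1}$ and $e_j$. Thus \eqref{small} gives
$\langle z,u\rangle\le2\gamma\|z\|=a\|z\|/r$, and consequently
$\proj_{r\B}(z)\in W(u,\alpha)$ for all $\alpha\ge a$. The answer is therefore
that of $r\B$, which proves the claim.

\smallskip
To prove (i), take $n:=\lfloor T/(16\eps)\rfloor\ge T/(32\eps)$ and
$r:=T/(6n)$. The diameters are at most $2r\le11\eps\le D$. The two solutions end
at distance $2r_n\ge r>2\eps$, and Lemma~\ref{hide} applies.

If $T\le3\rho$, then $\Theta\le7T$, and (ii) follows from (i) with $D=T$.
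Suppose that $T>3\rho$, and take
$n:=\lfloor\rho e^{T/\rho}/(512\eps)\rfloor\ge\Theta/(1024\eps)$ and
$r:=\rho/(6n)$. Then
\begin{equation}\label{size}
85\eps\le re^{T/\rho}\le\rho/3 .
\end{equation}
Claim 1 defines the moving sets on $[0,\rho]$. We extend all of them in the same
way, so that Claim 2 remains valid. On $[\rho,3\rho/2]$ the set is the ball
centered at $0$ with radius $\min\{r+t-\rho,\rho/2\}$. For $t\ge3\rho/2$ it is
\[
\B_{\rho/2}[b(t)]\setminus\B_\rho(c(t)),\qquad
b(t):=\max\{t-2\rho,0\}f,\quad c(t):=(t-3\rho)f .
\]
Up to time $2\rho$ this is $Z(\rho/2,3\rho-t,f)$, and afterwards it is
translated at unit speed. By Lemma~\ref{dent}, we obtain instances in
$\PP_\rho$.

\smallskip\noindent
\emph{{\bf Claim 3:} The solutions for $C_U$ and $C'_U$ end at distance greater
than $2\eps$.}

\noindent\emph{Proof of Claim 3:} Let
$t_*:=3\rho-(\rho^2-r_n^2)^{1/2}\in[2\rho,3\rho]$ and
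$\varphi_*:=\arcsin(r_n/\rho)$. For $t\ge t_*$, define
$\varphi(t)\in\,]0,\pi[$ and $x(t)$ by
\[
\tan\frac{\varphi(t)}2=e^{(t-t_*)/\rho}\tan\frac{\varphi_*}2,\qquad
x(t):=c(t)+\rho\big(\cos\varphi(t)\,f+\sin\varphi(t)\,e_n\big).
\]
We have $r/(4\rho)\le\tan(\varphi_*/2)\le r/\rho$, so \eqref{size} gives
$\tan(\varphi/2)\le e^{-2}/3<1/4$ on $[t_*,T]$. Hence $\varphi<\pi/2$ and
$\|x-b\|=2\rho\sin(\varphi/2)\le\rho/2$. Thus $x(t)$ is a nearest point of
$C_U(t)$ to $c(t)$. From $\dot\varphi=\rho^{-1}\sin\varphi$ we get
\[
\dot x=\rho^{-1}\cos\varphi\,(x-c)\in-N^P(C_U(t);x).
\]
Moreover $x(t_*)=r_ne_n$. This point lies in $C_U(t)$ for all
$t\in[\rho,t_*]$, since on $[3\rho/2,t_*]$ its distance to $b(t)$ is
nondecreasing and its distance to $c(t)$ is nonincreasing. So the solution rests
on $[\rho,t_*]$ and then equals $x$. The same holds for $C'_U$ with $-e_n$ in
place of $e_n$. The final distance is
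\[
2\rho\sin\varphi(T)\ge2\rho\tan\frac{\varphi(T)}2\ge\frac r2e^{T/\rho-3}>2\eps,
\]
by \eqref{size} and $4e^3<85$. This proves the claim, and (ii) follows from
Lemma~\ref{hide}.
\end{proof}

\subsection{A Method Attaining the Bound}

The main step halves the error of a given approximation on a short interval.

\begin{lemma}\label{halve}
Let $(C,x_0)\in\PP_\rho$, let $0<\tau\le\min\{T,\rho/48\}$, and let $R=\tau/n$
for an integer $n\ge1$. Given a function $\tilde x$ with
$\|\tilde x-x_C\|\le R$ on $[0,\tau]$, one can compute with $512n$ evaluations
a function that is within $R/2$ of $x_C$ on $[0,\tau]$. Each evaluation serves
only to project $256n^2$ points, all at distance at most $2\tau$ from the
corresponding sets.
\end{lemma}

\begin{proof}
Set $N:=256n^2$, $k:=512n$, $h:=\tau/N$ and $\mu:=1/(12N)\ge4h/\rho$. Let
$t_i:=ih$, $X_i:=x_C(t_i)$ and $B_i:=\B_R[\tilde x(t_i)]$, so that
$X_i\in B_i$. On $B_i$ the distance $d_i:=d(\cdot\,;C(t_i))$ is at most $2\tau$,
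and $P_i:=\proj_{C(t_i)}$ is $2$-Lipschitz. Let $\phi(s):=s^2/2$ for
$0\le s\le h$ and $\phi(s):=hs-h^2/2$ for $s\ge h$. On $B_i$ define
\[
F_i(y):=\phi(d_i(y))+\tfrac\mu2\|y\|^2,\qquad
G_i(y):=\proj_{h\B}(y-P_iy)+\mu y .
\]

\noindent\emph{{\bf Claim 1:} For $y,y'\in B_i$,}
\begin{equation}\label{smooth}
0\le F_i(y')-F_i(y)-\langle G_i(y),y'-y\rangle\le\|y'-y\|^2 .
\end{equation}
\emph{Proof of Claim 1:} The function $\phi(\|\cdot\|)$ has the $1$-Lipschitz
gradient $\proj_{h\B}$, and $\phi(d_i(y'))\le\phi(\|y'-P_iy\|)$. This gives the
upper bound. The vector $\zeta:=\proj_{h\B}(y-P_iy)$ is a proximal normal to
$C(t_i)$ at $P_iy$, with $\|\zeta\|=\phi'(d_i(y))\le h$. By the convexity of
$\phi$ and \eqref{pr},
\begin{align*}
\phi(d_i(y'))-\phi(d_i(y))&\ge\|\zeta\|(d_i(y')-d_i(y))
\ge\langle\zeta,y'-y\rangle-\langle\zeta,P_iy'-P_iy\rangle\\
&\ge\langle\zeta,y'-y\rangle-\tfrac{2h}\rho\|y'-y\|^2 .
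\end{align*}
Since $2h/\rho\le\mu/2$, the lower bound follows.

\smallskip
We now describe the iteration. Start from $y_i^0=z_i^0=\tilde x(t_i)$. For
$j=1,\dots,k$, put $\theta_j:=2/(j+1)$ and $z_0^j:=x_0$, and compute for
$i=1,\dots,N$
\begin{equation}\label{alg}
\begin{aligned}
u_i^j&:=(1-\theta_j)y_i^{j-1}+\theta_jz_i^{j-1},\\
z_i^j&:=\proj_{B_i}\Big(\frac{z_{i-1}^j+\frac4jz_i^{j-1}-G_i(u_i^j)}
{1-\mu+\frac4j}\Big),\\
y_i^j&:=(1-\theta_j)y_i^{j-1}+\theta_jz_i^j .
\end{aligned}
\end{equation}
These three points lie in $B_i$. All the points $u_i^j$ are known at the start
of step $j$. By Remark~\ref{realize}, one evaluation gives all the vectors
$G_i(u_i^j)$.

Fix $1\le l\le N$. Give $\HH^l$ the inner product
$(a,b):=\sum_{i=1}^l\omega_i\langle a_i,b_i\rangle$, where
$\omega_i:=(1-3\mu)^i$, and denote its norm by $|\cdot|$. Note that
$\omega_{l+1}\ge1-3\mu(N+1)\ge1/2$. For $\Delta\in\HH^l$ and $\Delta_0:=0$,
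summation by parts gives
\begin{equation}\label{parts}
\sum_{i=1}^l\omega_i\langle\Delta_i-\Delta_{i-1},\Delta_i\rangle
\ge\frac12\sum_{i=1}^l\omega_i(\|\Delta_i\|^2-\|\Delta_{i-1}\|^2)
\ge\frac14\|\Delta_l\|^2+\frac{3\mu}2|\Delta|^2 .
\end{equation}
For $y\in B_1\times\dots\times B_l$, with $y_0:=x_0$, set
\[
F(y):=\sum_{i=1}^l\omega_iF_i(y_i),\qquad
Q(y):=\sum_{i=1}^l\omega_i\langle y_i-y_{i-1}-\mu y_i,\,y_i-X_i\rangle,
\]
and $\Phi(y):=F(y)-F(X)+Q(y)$. By \eqref{parts}, the quadratic part of $Q$ is
nonnegative, so $Q$ is convex.

\smallskip\noindent
\emph{{\bf Claim 2:} $\Phi(y^k)\le4NR^2/k^2$.}

\noindent\emph{Proof of Claim 2:} Write $G:=(G_i(u_i^j))_{i\le l}$. Since
$y^j-u^j=\theta_j(z^j-z^{j-1})$, the two bounds in \eqref{smooth} yield
\begin{align*}
F(y^j)&\le F(u^j)+(G,y^j-u^j)+\theta_j^2|z^j-z^{j-1}|^2\\
&\le(1-\theta_j)F(y^{j-1})+\theta_jF(X)+\theta_j(G,z^j-X)
+\theta_j^2|z^j-z^{j-1}|^2 .
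\end{align*}
Testing the projection in \eqref{alg} with $X_i\in B_i$ and summing, we obtain
\[
(G,z^j-X)+Q(z^j)\le\tfrac2j\big(|z^{j-1}-X|^2-|z^j-X|^2-|z^j-z^{j-1}|^2\big).
\]
As $\theta_j\le2/j$ and $Q$ is convex, these inequalities imply
\[
j(j+1)\Phi(y^j)\le(j-1)j\,\Phi(y^{j-1})+4\big(|z^{j-1}-X|^2-|z^j-X|^2\big).
\]
The claim follows by summing over $j$, because $|z^0-X|^2\le NR^2$.

\smallskip
Finally, let $\Delta:=y^k-X$. The coefficient of $\omega_i$ in $\Phi(y^k)$ is
\[
\phi(d_i(y_i^k))-\tfrac\mu2\|\Delta_i\|^2+\langle X_i-X_{i-1},\Delta_i\rangle
+\langle\Delta_i-\Delta_{i-1},\Delta_i\rangle .
\]
By Lemma~\ref{incr} and the inequality $\phi(s)\ge hs-h^2/2$, the sum of the
first three terms is at least $-2h^2-\frac{3\mu}2\|\Delta_i\|^2$. Thus
\eqref{parts} gives $\Phi(y^k)\ge\frac14\|\Delta_l\|^2-2Nh^2$. With Claim 2,
\[
\|y_l^k-X_l\|^2\le8Nh^2+\frac{16NR^2}{k^2}=\frac{R^2}{32}+\frac{R^2}{64}
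\le\frac{R^2}{16}.
\]
This holds for every $l$. The function equal to $x_0$ at $0$ and to $y_l^k$ on
$]t_{l-1},t_l]$ therefore has error at most $R/4+h\le R/2$.
\end{proof}

\begin{theorem}\label{thmB}
Let $\HH$ be infinite-dimensional, $\rho<\infty$ and
$0<\eps\le\min\{T,\rho\}/512$. Then
\[
\NN_\rho(\PP_\rho,\eps)\asymp\frac{\rho\,(e^{T/\rho}-1)}{\eps}.
\]
For each $\lambda>1$, the upper bound is attained by a deterministic
$\lambda$-confined method, up to a factor depending only on $\lambda$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{lowB}(ii). For the upper bound, put
\[
\beta:=\min\{1/48,(\lambda-1)/3\},\qquad J:=\lceil T/(\beta\rho)\rceil,\qquad
\tau:=T/J .
\]
On an interval of length $\tau$, a solution stays within $\tau$ of its initial
value. Starting from that constant and applying Lemma~\ref{halve} with
$n=1,2,4,\dots$, we reach any accuracy $\eps'>0$ on this interval with at most
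\begin{equation}\label{window}
1024\,\tau/\eps'
\end{equation}
evaluations.

For $j=1,\dots,J$, let $b_j:=e^{(T-j\tau)/(2\rho)}$, and set $S:=\sum_jb_j$ and
$\eps_j:=\eps/(2Sb_j)$. Let $a_0:=x_0$. Given $a_{j-1}\in C((j-1)\tau)$,
approximate to accuracy $\eps_j$, on $[(j-1)\tau,j\tau]$, the solution
$\xi_{j-1}$ that starts from this point. Project the final value onto $C(j\tau)$
to obtain $a_j$. Then $\|a_j-\xi_{j-1}(j\tau)\|\le2\eps_j$. By \eqref{gron}, the
error on the $j$th interval is at most
\[
\eps_j+\sum_{i<j}2\eps_ib_i^2\le\sum_{i=1}^J2\eps_ib_i^2=\eps .
\]
Every projected point is within $2\tau$ of its set, and
$\rho+2\tau<\lambda\rho$. By Remark~\ref{realize}, the method is
$\lambda$-confined.

The number of evaluations is at most $J+2048\,\tau S^2/\eps$, where
$J\le1+T/(\beta\rho)\le2\Theta/(\beta\eps)$. If $J=1$, then
$\tau S^2=T\le\Theta$. If $J\ge2$, then $\tau\ge\beta\rho/2$ and
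$\tau S\le\int_0^Te^{s/(2\rho)}ds$, so that
\[
\tau S^2\le\frac{8\rho}\beta\big(e^{T/(2\rho)}-1\big)^2\le\frac{8\Theta}\beta .
\]
The total is $O(\Theta/(\beta\eps))$. Taking $\lambda=2$ gives an absolute
constant.
\end{proof}

\section{Convex Sets and the Role of the Quadratic Correction}\label{s5}

For convex sets, every $\rho\in\,]0,\infty]$ may be used in \eqref{res}. We
first give a method that also works for $\rho=\infty$. When $2T<\lambda\rho$, it
shows in addition that Theorem~\ref{thmA} has no analogue on $\KK_D$.

\begin{proposition}\label{upC}
Let $\rho\in[2T,\infty]$ and $0<\eps\le\min\{T,D\}$. There is a deterministic
method that is $\eps$-accurate on $\KK_D$ and makes
$\lceil(64TD/\eps^2)^2\rceil$ evaluations. If $2T<\lambda\rho<\infty$, it can be
taken $\lambda$-confined.
\end{proposition}

\begin{proof}
Let $k$ be the stated number, $N:=\lceil64T^2/\eps^2\rceil$, $h:=T/N$,
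$t_i:=ih$ and $\eta:=h/(D\sqrt k)$. We construct increments $v_i^j\in h\B$,
starting from $v_i^0=0$, and write $z_i^j:=x_0+v_1^j+\dots+v_i^j$. By
Remark~\ref{realize}, one evaluation gives for all $i$ a minimizer $y_i^j$ of
\[
\langle v_i^j,y\rangle+\frac{\|v_i^j\|}{2\rho}\|y-z_i^j\|^2
\qquad\text{over }y\in C(t_i).
\]
(If $v_i^j=0$, every point of $C(t_i)$ is a minimizer and any direction $w_i$
may be used.) The assertion on confinement holds because
$d(z_i^j;C(t_i))\le2T$. Successively for $i=1,\dots,N$, set
\[
v_i^{j+1}:=\proj_{h\B}\Big(\frac{v_i^j+\eta(y_i^j-z_{i-1}^{j+1})}{1+\eta}\Big).
\]

Let $X_i:=x_C(t_i)$, $q_i:=X_i-X_{i-1}\in h\B$ and $\Delta_i^j:=z_i^j-X_i$.
Testing the projection with $q_i$ gives
\begin{align*}
\langle\Delta_i^{j+1},\Delta_i^{j+1}-\Delta_{i-1}^{j+1}\rangle
\le{}&\frac1{2\eta}\big(\|v_i^j-q_i\|^2-\|v_i^{j+1}-q_i\|^2
-\|v_i^{j+1}-v_i^j\|^2\big)\\
&+\langle y_i^j-X_i,\,v_i^{j+1}-q_i\rangle .
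\end{align*}
We split the last term into three. The diameter bound, the minimality of
$y_i^j$, and Lemma~\ref{incr} for convex sets give, respectively,
\begin{gather*}
\langle y_i^j-X_i,v_i^{j+1}-v_i^j\rangle\le\frac{\eta D^2}2
+\frac{\|v_i^{j+1}-v_i^j\|^2}{2\eta},\\
\langle y_i^j-X_i,v_i^j\rangle\le\frac h{2\rho}\|\Delta_i^j\|^2,\qquad
-\langle y_i^j-X_i,q_i\rangle\le h^2 .
\end{gather*}
Let $M:=\max_l\frac1k\sum_{j=1}^k\|\Delta_l^j\|^2$. Sum over $i\le l$ for a
maximizing $l$, average over $j=0,\dots,k-1$, and use $\|\Delta_i^0\|\le T$. The
result is
\[
\frac M2\le\frac{Nh^2}{2\eta k}+\frac{N\eta D^2}2+Nh^2
+\frac T{2\rho}\Big(M+\frac{T^2}k\Big).
\]
Since $\rho\ge2T$, we get $M\le4TD/\sqrt k+4T^2/N+T^2/k\le\eps^2/4$. Thus
$\frac1k\sum_{j=1}^kz_l^j$ is within $\eps/2$ of $X_l$ for every $l$. As
$h\le\eps/2$, the step function with these values has error at most $\eps$.
\end{proof}

For the lower bound we combine two effects. Linear minimization needs $n$ rounds
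to detect a feature of size about $D/\sqrt n$ behind a simplex. An oscillating
segment turns a feature of size $\delta$ into a displacement of size
$\sqrt{\delta T}$.

\begin{theorem}\label{thmC}
Let $\HH$ be infinite-dimensional and $0<\eps\le\min\{T,D\}/512$. Then
\[
\NN_\infty(\KK_D,\eps)\asymp\frac{T^2D^2}{\eps^4},\qquad\text{whereas}\qquad
\NN_\rho(\KK_D,\eps)\asymp\frac T\eps\quad\text{for every }\rho<\infty .
\]
\end{theorem}

\begin{proof}
Let first $\rho<\infty$. The lower bound is Proposition~\ref{lowB}(i). In
Lemma~\ref{halve} the evaluations only supply projections, which every finite
$\rho$ provides. Convex sets are $48T$-uniformly prox-regular, so
\eqref{window} holds with $\tau=T$ and gives the upper bound.

For $\rho=\infty$, the upper bound is Proposition~\ref{upC}. To prove the lower
bound, put
\[
\delta:=\frac{(128\eps)^2}T\le\frac{\min\{T,D\}}{16},\qquad
n:=\Big\lfloor\Big(\frac D{8\delta}\Big)^2\Big\rfloor,\qquad
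a:=\delta\sqrt n\le\frac D8,\qquad \eta:=\frac\delta{2048\,n}.
\]
Then $n\asymp T^2D^2/\eps^4$, and it suffices to verify the hypotheses of
Lemma~\ref{hide}. Set $\beta:=\sqrt{\delta/T}$ and $r:=\beta T/4=32\eps$, so
that $r\beta=\delta/4$. Define
\[
w(t):=\frac\delta2\sin\frac t\delta,\qquad
\vartheta(t):=-\beta\cos\frac t\delta,\qquad
s(t):=\frac\beta4\int_0^t\cos^2\frac{t'}\delta\,dt' .
\]
We have $\dot s=-\vartheta\dot w/2$, $0\le s\le r$, and
$s(T)\ge\frac\beta4(\frac T2-\frac\delta4)\ge8\eps$. Fix orthonormal vectors
$f,g$ and consider the segment
\[
I(t):=\big\{\sigma f+\big(w(t)+(\sigma-s(t))\vartheta(t)\big)g:
0\le\sigma\le r\big\}.
\]
For fixed $\sigma$, the corresponding point moves with speed at most
$\frac12+\frac{r\beta}\delta+\frac{\beta^2}4\le1$.

Let $U=(e_1,\dots,e_n)$ be orthonormal in $E:=\{f,g\}^\perp$. For
$1\le i\le n$, let $K_i$ be the closed convex hull of the balls
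\[
\B_{(n+1-j)\eta}\big[\pm(ae_j+\delta g)\big],\qquad j=1,\dots,i,
\]
and let $K'$ be the closed convex hull of $K_n\cup\{\pm\delta g\}$. Define
\[
C_U(t):=K_n+I(t),\qquad C'_U(t):=K'+I(t),\qquad C^i_U(t):=K_i+I(t),
\]
and $x_0:=0$. These sets are closed, convex and $1$-Lipschitz in $t$, and they
contain $0$ at $t=0$. Their diameters are at most
$2(a+\delta+n\eta)+\sqrt2\,r\le D$.

\smallskip\noindent
\emph{{\bf Claim 1:} $x_{C'_U}\equiv0$ and $\|x_{C_U}(T)\|\ge4\eps$.}

\noindent\emph{Proof of Claim 1:} The segment $I(t)$ contains
$(w-s\vartheta)g$, and $|w-s\vartheta|\le3\delta/4$. Hence $0\in C'_U(t)$ for
all $t$, which gives the first assertion.

Let $K_0:=\conv\{\pm(ae_j+\delta g):1\le j\le n\}$ and
$\bar e:=n^{-1/2}\sum_je_j$. The set $K_0$ contains the centroids
$\pm\delta(g+\bar e)$. Therefore
\[
\xi(t):=s(t)f+\tfrac12w(t)(g-\bar e)
=-\tfrac12w(t)(g+\bar e)+\big(s(t)f+w(t)g\big)\in K_0+I(t).
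\]
The vector $\zeta(t):=g-\bar e-\vartheta(t)f$ is orthogonal to $K_0$ and to the
direction of $I(t)$. So $\pm\zeta(t)$ are normal to $K_0+I(t)$ at each of its
points. Since $\dot\xi=\frac12\dot w\,\zeta$ and $\xi(0)=0$, the curve $\xi$ is
the solution for $K_0+I(\cdot)$. From $K_0\subset K_n\subset K_0+n\eta\B$ and
$\|\dot\xi\|\le1$ we obtain
\[
\frac12\frac d{dt}\|x_{C_U}-\xi\|^2
=\langle\dot x_{C_U},x_{C_U}-\xi\rangle+\langle\dot\xi,\xi-x_{C_U}\rangle
\le n\eta .
\]
Thus $\|x_{C_U}(T)-\xi(T)\|\le\sqrt{2n\eta T}=4\eps$, while
$\|\xi(T)\|\ge s(T)\ge8\eps$. This proves the claim.

\smallskip\noindent
\emph{{\bf Claim 2:} Condition (b) of Lemma~\ref{hide} holds with
$\gamma=\eta/(3a)$.}

\noindent\emph{Proof of Claim 2:} Put
\[
\psi_j(z):=|\langle ae_j+\delta g,z\rangle|+(n+1-j)\eta\|z\|\quad(j\le n),
\qquad\psi_{n+1}(z):=\delta|\langle g,z\rangle| .
\]
The support function of $K_i$ is $\max_{j\le i}\psi_j$, and that of $K'$ is
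$\max_{j\le n+1}\psi_j$. If $z\neq0$ satisfies \eqref{small}, then
\[
\psi_i(z)-\psi_j(z)\ge(\eta-2a\gamma)\|z\|>0\qquad\text{for }i<j\le n+1 .
\]
Hence the support functions of $K_i$, $K_n$ and $K'$ agree in a neighborhood of
$z$. The same is true after adding $I(t)$. Their values and subdifferentials at
$z$ therefore coincide, which proves the claim.

\smallskip
Lemma~\ref{hide} now gives $\NN_\infty(\KK_D,\eps)\ge n$.
\end{proof}

\begin{remark}
For a given number $m$ of jumps, \eqref{dim} shows that the bounds $k\ge n$ in
Proposition~\ref{lowB} and Theorem~\ref{thmC} already hold in dimension of order
$n^2\log(mn)$ and $n^3\log(mn)$, respectively. If $\HH$ is nonseparable, they
also hold for deterministic methods that submit arbitrary right-continuous
trajectories of bounded variation and receive the pointwise infima and
minimizers in \eqref{res} wherever $v\neq0$. Indeed, the probes of such a
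trajectory lie in a separable subspace. In the simulation of Lemma~\ref{hide},
one can then choose $e_i$ orthogonal to all probes of the first $i$ evaluations.
\end{remark}

\section*{Concluding remarks}

For Lipschitz moving sets in infinite dimension, we have measured how much the
residual of \cite{GV} reveals about the solution. It recognizes solutions among
admissible trajectories, but its evaluations near a nonconvex moving set do not
suffice to find them. A scheme for the whole prox-regular class must leave every
$\lambda\rho$-enlargement with $\lambda<1$, or use additional information, such
as projections of nearby points. Once $\lambda>1$ is allowed, the best error
after $k$ evaluations is of order $1/k$. For convex sets without the quadratic
correction, it is of order $k^{-1/4}$.

Two questions are left open. The first is the borderline case $\lambda=1$. The
second concerns the number of jumps: the method of Theorem~\ref{thmB} uses
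$O(\eps^{-2})$ of them in each evaluation, and we do not know whether
substantially fewer are compatible with the optimal number of evaluations.

\end{document}
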